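# A logarithmic law for the expressiveness of tree conditional independence models of bounded height

Claude

*Autonomous unpublished manuscript*

AMS Subject Classification: 62H22, 05C05, 60G44

Keywords: Graphical Markov model; Decomposable model; Tree conditional independence model; Treedepth; Treewidth; Mutual information; Martingale.

**Abstract**

Tree conditional independence (TCI) models are the decomposable models determined by rooted trees, and the height of the tree is the size of the largest clique. This paper asks how much of the dependence in a decomposable model with cliques of at most $m$ variables can be retained by a TCI model of larger height $h$. Let $m\ge4$ and $m^2\le h\le e^m$, and leave the number of variables unrestricted. For weak interactions of order $d$, the worst-case fraction is shown to be $(\log h/m)^{d-1}$, up to a factor polylogarithmic in $m$ inside the parentheses. The case $d=m$ is also the worst case over all distributions with finite state spaces. In particular, retaining any fixed fraction of the information in a weakly coupled Ising model of treewidth below $m$ can require height $\exp(\Omega(m/\log^2 m))$.

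## 1 Introduction

Castelo and Siebes (2000) showed that the graphical Markov models which are both decomposable (DEC) and lattice conditional independence (LCI) models are described by rooted labeled trees. They named them tree conditional independence (TCI) models. Such a model is easy to read, because its conditioning sets are paths to the root. The price is a loss of expressiveness, which they measured by counting models.

A count does not tell how well the smaller class approximates the larger one. Every DEC model is contained in some TCI model, but the tree may have to be tall, and the number of parameters of a discrete model is exponential in the height. This suggests a question: *how fast does the fit of the best TCI model improve as its height is allowed to grow?*

Let the DEC model have cliques of at most $m$ variables and weak interactions of order $d$, where $2\le d\le m$. Write $\rho_d(m,h)$ for the fraction of its information that a tree of height at most $h$ can always retain, whatever the number of variables. We prove that there are absolute constants $C_1,C_2>0$ such that, for $m\ge4$ and $m^2\le h\le e^m$,

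$$\left(\frac{C_1\log h}{m\log\log h}\right)^{d-1}\le\rho_d(m,h)\le\left(\frac{C_2\log h\,(\log m)^2}{m}\right)^{d-1}. \tag{1}$$

Thus height pays only through its logarithm. For pairwise interactions, a tree of polynomial height may retain only $O(\log^3m/m)$ of the information.

Earlier work concerns the two ends of this trade-off. The windmill farms of Karger and Srebro (2001) are TCI structures under another name, and their covering theorem gives $\rho_m(m,m)\ge1/m!$. Liang and Srebro (2005) report the general upper bound $1/m$ and search by computer for bad examples. In both papers the tree is no taller than the cliques are large. At the other end, Dvořák and Sereni (2020) fix the treewidth and delete a small fraction of the vertices. They give polynomial upper and lower bounds, in the reciprocal of that fraction, on the height needed for the rest. We know of no published estimate that determines the joint dependence on $m$ and $h$. One consequence of our bounds is that the loss $m^{-(1+o(1))m}$ in the theorem of Karger and Srebro persists at every height $\exp(m^{o(1)})$.

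The lower bound in (1) combines known techniques. The main contribution is the upper bound. It rests on an inequality for trees grown adaptively on items with heavy-tailed lifetimes.

The paper is organized as follows. Section 2 fixes the notation. Section 3 defines $\rho_d$ and gives its statistical meaning. Section 4 constructs good trees, and section 5 constructs DEC models for which no tree is much better. Section 6 discusses what remains open.

## 2 Background concepts and notation

Logarithms are natural, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$.

A set of vertices of an undirected graph is *complete* if its members are pairwise adjacent, and a *clique* is a maximal complete set. A graph is *chordal* if every cycle of length at least four has a chord. Equivalently, it has a *perfect ordering*: an ordering in which the set $pa(v)$ of earlier neighbors of each vertex $v$ is complete. If its cliques have at most $m$ vertices, greedy coloring along this ordering gives a proper coloring with $m$ colors.

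A *tree on $V$* has vertex set $V\cup\{\emptyset\}$ and is rooted at $\emptyset$. The proper ancestors of $v$ in $V$ form the set $an(v)$. A *root path* is a set $an(v)\cup\{v\}$ or the empty set. The *height* is the size of the largest root path. A *chain* is a subset of a root path, that is, a set whose members are pairwise comparable under the ancestor relation. A *downward path* is a sequence in which each vertex is the parent of the next.

To *hang* a tree below a vertex $v$ of another tree is to identify its root $\emptyset$ with $v$. We will use the inequality

$$n(n-1)\cdots(n-j+1)\ge(n/e)^j\qquad(0\le j\le n), \tag{2}$$

which follows from $n!\ge(n/e)^n$.

## 3 The information retained by a TCI model

All variables have finite state spaces. The model of a directed acyclic graph (DAG) $D$ consists of the distributions of the form $\prod_vQ(x_v\mid x_{pa(v)})$. The DEC model of a chordal graph is the model of the DAG given by a perfect ordering. It contains every distribution that factorizes over complete sets (Lauritzen, 1996).

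The TCI model of a tree $T$ is the model of the moral transitive DAG with parent sets $an(v)$. In it, the subtrees below a vertex are mutually independent given the root path of that vertex. It is the DEC model of the graph whose complete sets are the chains of $T$.

**Definition 3.1.** *Information of a model*

For a distribution $P$ and a DAG $D$, let $J_P(D)=\sum_vI(X_v;X_{pa(v)})$, where $I$ is mutual information under $P$. For a chordal graph $G$ or a tree $T$, define $J_P(G)$ and $J_P(T)$ through the corresponding DAG.

It is standard (Chow & Liu, 1968; Srebro, 2001) that

$$J_P(D)=\mathrm{KL}\Big(P\,\Big\|\,\prod_vP_v\Big)-\min_Q\mathrm{KL}(P\,\|\,Q),$$

where $Q$ ranges over the model. Hence $J_P$ is monotone under inclusion of models. For an empirical distribution, it is the maximal gain in log-likelihood per observation over complete independence.

**Definition 3.2.** *Retained fraction*

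Let $2\le d\le m$. Let $G=(V,E)$ be a finite chordal graph with cliques of at most $m$ vertices. Let $w$ be a nonnegative weight on its complete sets of size $d$, with total weight one. For a tree $T$ on $V$, let $w(T)$ be the total weight of those sets that are chains of $T$. Then

$$\rho_d(m,h)=\inf_{G,w}\ \max\{w(T): T\text{ has height at most }h\}.$$

The next proposition interprets this number. Its first part adapts the parity construction of Srebro (2001).

**Proposition 3.1.**

*(a) Let $G,w$ be as in definition 3.2, and put $\chi_K(x)=\prod_{v\in K}x_v$ for $x\in\{\pm1\}^V$. The distribution*

$$P_\varepsilon(x)\propto\exp\Big(\varepsilon\sum_K\sqrt{w(K)}\,\chi_K(x)\Big)$$

*belongs to the DEC model of $G$. For every tree $T$ on $V$, $J_{P_\varepsilon}(T)/J_{P_\varepsilon}(G)\to w(T)$ as $\varepsilon\to0$.*

*(b) For every $P$ and every chordal graph $G$ with cliques of at most $m$ vertices, some tree $T$ of height at most $h$ satisfies $J_P(T)\ge\rho_m(m,h)J_P(G)$.*

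*Proof.* (a) The distribution factorizes over complete sets. Its marginal on $U\subseteq V$ is $2^{-|U|}\big(1+\varepsilon\sum_{K\subseteq U}\sqrt{w(K)}\chi_K+O(\varepsilon^2)\big)$. The functions $\chi_K$ are orthonormal, so this marginal has entropy $|U|\log2-\frac{\varepsilon^2}2\sum_{K\subseteq U}w(K)+O(\varepsilon^3)$. Therefore, for $v\notin U$,

$$I(X_v;X_U)=\frac{\varepsilon^2}{2}\sum_{K:\ v\in K\subseteq U\cup\{v\}}w(K)+O(\varepsilon^3).$$

Summing over $v$ counts every weighted set once in the case of $G$, and every weighted chain once in the case of $T$.

(b) Assume $J_P(G)>0$. Extend each set $K_v=pa(v)\cup\{v\}$ to a complete set of size $m$ with new private vertices. The graph remains chordal, with cliques of at most $m$ vertices. Give the extended set the weight $I(X_v;X_{pa(v)})/J_P(G)$. Take an optimal tree for these weights, and let $T$ be the restriction of its ancestor relation to $V$.

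Let $D$ be the DAG in which $v$ keeps its parents if $K_v$ is a chain of $T$, and has none otherwise. The model of $D$ factorizes over chains of $T$. Hence $J_P(T)\ge J_P(D)\ge\rho_m(m,h)J_P(G)$. □

So $\rho_2$ is the worst-case fraction for Ising models in the weak coupling limit. By both parts together, $\rho_m$ is exactly the worst-case fraction over all distributions.

## 4 Trees that retain part of every DEC model

The first step is the shifting argument of Baker (1994), which Dvořák and Sereni (2020) apply to treedepth. The facts about layers of chordal graphs can be found in Kündgen and Pelsmajer (2008). We include a proof because the dependence on the clique size matters here.

**Lemma 4.1.** *Let $H$ be chordal with cliques of at most $b$ vertices, and let $q\ge3$ be an integer. There is a random tree on the vertices of $H$, of height at most $q^{b-1}$, in which each complete set $K$ is a chain with probability at least $(1-2/q)^{(b-1)|K|}$.*

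*Proof.* We construct a random vertex set $R$ containing each complete $K$ with at least the stated probability. We also construct a tree on $R$, of height at most $q^{b-1}$, in which adjacent vertices of $H$ are comparable. The other vertices can then be made children of $\emptyset$. The case $b=1$ is trivial. For $b\ge2$ we use induction and may assume that $H$ is connected.

Divide $H$ into layers by distance from one vertex. The *shadow* of a component of layer $i\ge1$ is its set of neighbors in layer $i-1$. A shadow is complete. Otherwise, two nonadjacent members would be joined by a shortest path through the component and by another through earlier layers, and these would form a chordless cycle.

Two adjacent vertices of layer $i$ have nested neighborhoods in the shadow, since there is no chordless four-cycle. Thus every complete set in layer $i$ has a common neighbor in layer $i-1$. So every layer has cliques of at most $b-1$ vertices.

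Delete the layers in one uniformly chosen residue class modulo $q$. Apply the induction hypothesis independently to each component of each remaining layer. The retained vertices of a shadow form a chain. Hang the tree of each component below the deepest retained vertex of its shadow, or below $\emptyset$ if there is none. Adjacent retained vertices are now comparable. A root path meets fewer than $q$ layers, so the height is at most $q^{b-1}$.

A nonempty complete set meets at most two layers, and these escape deletion with probability at least $1-2/q$. The induction hypothesis, applied to its parts, gives the required bound. □

The second step extends the random ordering of colors of Karger and Srebro (2001) from single colors to groups of $b$ colors.

**Theorem 4.1.** *If $2\le d\le m$, $1\le b\le m$ and $h\ge m(4b)^{b-1}$, then*

$$\rho_d(m,h)\ge\left(\frac b{180m}\right)^{d-1}.$$

*Proof.* Fix a perfect ordering and a proper $m$-coloring of $G$. Put $r=\lceil d/b\rceil$, $s=\lceil m/(rb)\rceil$ and $m'=srb$, so that $m\le m'\le3m$. Add unused colors to reach $m'$. Place the colors uniformly at random in $s$ rows, each consisting of $r$ cells of $b$ colors.

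If the color of $v$ is in cell $j$ of a row, let $\sigma(v)$ consist of the members of $pa(v)$ with colors in cells $1,\dots,j-1$ of that row. Put two vertices in the same *class* if they have the same cell and the same set $\sigma$. A class induces a chordal graph with cliques of at most $b$ vertices.

Apply lemma 4.1 with $q=4b$ independently to all classes. Going through each row from left to right, hang the tree of each class below a deepest vertex of its set $\sigma$, or below $\emptyset$ if $\sigma$ is empty. The resulting tree has height at most $r(4b)^{b-1}\le h$.

Let $K$ be complete of size $d$. Cut it, along the perfect ordering, into blocks $K_1,\dots,K_r$ of size $b$, the last possibly smaller. Consider the event that some row has the colors of $K_j$ in its cell $j$ for every $j$. By (2), its probability is at least

$$s\left(\frac b{em'}\right)^d\ge\frac1{er}\left(\frac b{3em}\right)^{d-1}.$$

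On this event, $\sigma(v)=K_1\cup\dots\cup K_{j-1}$ for all $v\in K_j$, because $pa(v)$ has at most one vertex of each color. So each block lies in a single class, and $K$ is a chain as soon as every block is a chain in the tree of its class. This has conditional probability at least $2^{-d}$.

Since $2^der\le(8e)^{d-1}$ and $24e^2<180$, the set $K$ is a chain with probability at least $(b/180m)^{d-1}$. Taking the expectation of $w(T)$ finishes the proof. □

## 5 DEC models that resist every tree of a given height

The weights for the upper bound will be the law of a random complete set. This set is produced by repeatedly adding a vertex adjacent to all current ones and letting vertices die at random. Along the process, a tree acts as a rule that gives each new vertex a parent. The rule can exploit past deaths but cannot foresee future ones. We first bound what any such rule can achieve.

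Throughout this section, $m\ge4$ and $L=\log(2m+1)>2$.

### 5.1 Trees grown on mortal items

Fix an integer $c$ with $1\le c\le m$. The lifetimes below have the harmonic tail familiar from sampling in a moving window (Babcock, Datar, & Motwani, 2002).

**Definition 5.1.** *Growth process*

Let $\zeta_1,\zeta_2,\dots$ be independent, with $\Pr(\zeta_s>a)=c/(c+a)$ for $a\ge0$. At each time $s=1,2,\dots$ a rule decides whether an item $s$ is born. If so, the rule gives it a parent, which is $\emptyset$ or a living item, and the new item is alive during $[s,s+\zeta_s)$. The rule may use the past and auxiliary randomness independent of the lifetimes. It must never have more than $m$ items alive.

The items, living and dead, form a tree. The *mass* of an item $u$ at real time $t$ is $\mu_u(t)=c+t-u$ while it is alive, and zero afterwards. Mass grows at unit speed, and a living item dies at rate $1/\mu_u(t)$. For $A\ge0$ define

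$$S_A(t)=\max_Q\sum_{u\in Q}(\mu_u(t)-A),\qquad\psi(A)=\sup\frac{\|S_A(t)\|_L}{c+t}.$$

The maximum is over the root paths present at time $t$, including the empty one. The supremum is over all growth processes and all $t\ge0$. The function $\psi$ is nonincreasing, and $\psi\le m$.

**Lemma 5.1.** *Fix $A\ge0$ and a growth process. There is a bounded variable $k(t)$, determined by the history up to time $t$, such that $\|k(t)\|_L\le1+e\psi(A)$ and*

$$\sum_{u\in Q}\mu_u(t)\le A|Q|+k(t)(c+t-s)$$

*for every $s\le t$ and every downward path $Q$ of items born in $[s,t]$.*

*Proof.* For $u$ alive at time $t$, let $Y_u$ be the maximum of $\sum_{v\in Q}(\mu_v(t)-A)$ over downward paths $Q$ that are empty or start at a child of $u$. Put $k(t)=1+\max_uY_u/\mu_u(t)$, with $k(t)=1$ if no item is alive. Then $k(t)\le1+m$. The displayed inequality follows by considering the first living item of $Q$, if there is one.

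Condition on the auxiliary randomness and on $\zeta_1,\dots,\zeta_u$. These determine whether $u$ is alive at time $t$. The parent of an item is chosen independently of its lifetime. We may therefore draw the lifetimes of later non-descendants of $u$ from a separate independent sequence, and regard that sequence as auxiliary randomness.

The proper descendants of $u$ then form a growth process, with $u$ in the role of $\emptyset$ and time shifted by $u$. So, when $u$ is alive at $t$, the conditional expectation of $(Y_u/\mu_u(t))^L$ is at most $\psi(A)^L$. Hence

$$\mathbb E(k(t)-1)^L\le\psi(A)^L\sum_u\Pr(u\text{ is alive at }t)\le m\,\psi(A)^L,$$

and $m^{1/L}\le e$. □

The next lemma is the central step. Its potential is a nested soft maximum whose temperature at a branching grows with the age of that branching. Related multiscale entropic regularizers are used for online problems on trees by Coester and Lee (2019) and by Bubeck, Coester, and Rabani (2022).

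**Lemma 5.2.** *If $A\ge17cL^2$, then $\psi(2A)\le56L^2+\psi(A)/2$.*

*Proof.* Fix a growth process and a horizon $\tau$. Put $\beta=17L$ and $\Theta=\beta(c+\tau)$. For $t\le\tau$, write $k=k(t)$ for the variable of lemma 5.1 with parameter $A$.

(a) *An auxiliary tree.* We maintain a rooted tree whose edges carry lists of items. It has one *open leaf* for $\emptyset$ and one for each living item. Each internal node has a time stamp and three children, exactly one of which is a *stop leaf*. Initially the tree is the single leaf $\emptyset$. It changes in two ways.

- When $s$ is born with parent $u$, the open leaf $u$ becomes an internal node with stamp $s$. Its children are open leaves $u$ and $s$ and a stop leaf. The edge to leaf $s$ carries the item $s$, and the other two carry nothing.
- When $u$ dies, its open leaf and the stop leaf beside it are removed with their edges. Their parent node is suppressed, and the lists on the two edges that merge are concatenated. If that node is the root, its remaining edge leads towards leaf $\emptyset$, carries nothing, and is dropped.

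These operations preserve the following properties.

- Each item is carried by at most one edge.
- The route to open leaf $u$ carries exactly the root path of $u$, in order.
- Stamps increase downwards, and items carried below a node with stamp $s$ were born at time $s$ or later.
- There are at most $2m+1=e^L$ leaves.

(b) *The potential.* An internal node $y$ with stamp $s$ has temperature $\theta_y=\beta(c+t-s)\le\Theta$. Give open leaves the value $0$, and the stop leaf of $y$ the value $-L\theta_y$. The value $\Phi_f$ of an edge $f$ is the value of its lower end plus the sum of $\mu_u-2A$ over the items it carries. The value of $y$ is

$$\Phi_y=\theta_y\log\sum_{f\text{ leaving }y}e^{\Phi_f/\theta_y}.$$

Let $\Phi$ be the value of the root. The maximum defining $S_{2A}(t)$ is attained on a path that is empty or ends in a living item. Hence $\Phi\ge S_{2A}(t)\ge0$. Also $\Phi_y\ge-L\theta_y$, because of the stop leaf.

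Consider the walk from the root that leaves $y$ along $f$ with probability $p_f=e^{(\Phi_f-\Phi_y)/\theta_y}$. Let $H_y$ be the entropy of this choice. Let $\pi_y$, $\pi_f$ and $\pi_u$ be the probabilities that the walk visits $y$, uses $f$, and uses the edge carrying $u$. The chain rule for entropy gives

$$\sum_y\pi_yH_y\le L. \tag{3}$$

Direct calculation gives $\Phi_y=\sum_fp_f\Phi_f+\theta_yH_y$, as well as $\partial\Phi/\partial\mu_u=\pi_u$ and $\partial\Phi/\partial\theta_y\le\pi_yH_y$. The last derivative includes the change in the value of the stop leaf. Between births and deaths, therefore,

$$\frac{d\Phi}{dt}\le\sum_{u\text{ alive}}\pi_u+\beta L. \tag{4}$$

(c) *The mass met by the walk.* Let $f$ leave $y$. Let $W_f$ and $N_f$ be the expected mass and the expected number of items met by the walk started along $f$. Lemma 5.1 gives

$$W_f\le AN_f+k\theta_y/\beta.$$

Now iterate the identity for node values below $f$. Leaf values are nonpositive, temperatures decrease downwards, and (3) holds in every subtree. So

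$$\Phi_f\le W_f-2AN_f+L\theta_y.$$

Together these give $W_f\le-\Phi_f+(L+2k/\beta)\theta_y$. Since $-\Phi_f=\theta_y\log(1/p_f)-\Phi_y$, it follows that

$$W_f/\theta_y\le\log(1/p_f)+2L+2k/\beta. \tag{5}$$

The same argument for the whole walk, with $\Phi\ge0$, gives

$$\sum_{u\text{ alive}}\pi_u\mu_u\le(L+2k/\beta)\Theta. \tag{6}$$

(d) *Deaths.* Let $u$ be alive, and lower its mass by $z\in[0,\mu_u]$ with everything else fixed. Let $\mathcal R(u)$ be the route from the root down to and including the edge carrying $u$. Write $y(f)$ for the upper end of $f$.

For $f\in\mathcal R(u)$, the value $\Phi_f$ falls by at most $z\le\theta_{y(f)}$, and the other edges leaving $y(f)$ keep their values. Since $e^x-1\le2x$ on $[0,1]$,

$$p_f\ge p_f(z)\ge\frac{p_f}{1+2(1-p_f)z/\theta_{y(f)}}.$$

Multiplying along the route yields

$$\pi_u\ge\pi_u(z)\ge\pi_u\Big(1-2z\sum_{f\in\mathcal R(u)}\frac{1-p_f}{\theta_{y(f)}}\Big).$$

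Setting the mass to zero lowers $\Phi$ by $\Delta_u=\int_0^{\mu_u}\pi_u(z)\,dz\le\pi_u\mu_u$. An actual death lowers it at least as much, since removing leaves cannot raise a value. Integrating the last display and summing over living items,

$$\sum_u\Big(\pi_u-\frac{\Delta_u}{\mu_u}\Big)\le\sum_u\pi_u\mu_u\sum_{f\in\mathcal R(u)}\frac{1-p_f}{\theta_{y(f)}}=\sum_f\pi_f(1-p_f)\frac{W_f}{\theta_{y(f)}}.$$

Apply (5), the inequality $1-p\le\min\{1,\log(1/p)\}$, and (3). This gives

$$\sum_u\Big(\pi_u-\frac{\Delta_u}{\mu_u}\Big)\le L(1+2L+2k/\beta). \tag{7}$$

(e) *Births.* A birth replaces a leaf of value $0$ by a node of value

$$\beta c\log\big(1+e^{-L}+e^{(c-2A)/(\beta c)}\big)\le2\beta ce^{-L}\le2\beta,$$

because $A\ge\beta cL\ge c$ and $c\le e^L$. So it raises $\Phi$ by at most $2\beta$.

(f) *Conclusion.* Let $g(t)=21L^2+3k(t)/17$ and

$$Z_t=\exp\Big(\frac1\Theta\Big(\Phi(t)-2\beta\lfloor t\rfloor-\int_0^tg(s)\,ds\Big)\Big).$$

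On $[0,\tau]$ this process is bounded and has finitely many jumps. By (e), it does not increase at integer times. At other times, $u$ dies at rate $1/\mu_u$. Use (4) and $e^{-x}\le1-x+x^2/2$ for $x\ge0$, and then (6) and (7). The drift of $Z$, divided by $Z/\Theta$, is at most

$$\beta L+\sum_u\Big(\pi_u-\frac{\Delta_u}{\mu_u}+\frac{\Delta_u^2}{2\Theta\mu_u}\Big)-g\le\beta L+(L+1)(1+2L+2k/\beta)-g\le0.$$

Thus $Z$ is a supermartingale with $Z_0=1$. The variable $Y=\max\{0,\log Z_\tau\}$ satisfies $\Pr(Y>x)\le e^{-x}$, and so $\|Y\|_L\le L$. Moreover,

$$S_{2A}(\tau)\le\Phi(\tau)\le\int_0^\tau g(s)\,ds+2\beta\tau+\Theta Y.$$

By Minkowski's inequality and lemma 5.1,

$$\frac{\|S_{2A}(\tau)\|_L}{c+\tau}\le21L^2+\tfrac3{17}(1+e\psi(A))+34L+17L^2\le56L^2+\tfrac12\psi(A).\qquad\square$$

**Proposition 5.1.** $\psi(34mcL^2)\le113L^2$.

*Proof.* Start from $\psi(17cL^2)\le m$ and apply lemma 5.2 $j=\lceil\log_2m\rceil$ times. This gives $\psi(2^j\cdot17cL^2)\le112L^2+1$. Finally, $2^j\le2m$ and $\psi$ is nonincreasing. □

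The bound does not depend on the duration of the process. This is what produces the first power of $\log h$ in (1).

### 5.2 From growth processes to chordal graphs

For an integer $M$, build an infinite graph $\mathcal G_M$ in rounds, starting with no vertices. In each round, take every complete set $C$ with $|C|<m$ that has not been treated before, including the empty set. Add $M$ vertices $(C,1),\dots,(C,M)$, each joined to the members of $C$. The order of creation is perfect. So every finite induced subgraph is chordal, with cliques of at most $m$ vertices.

A tree on finitely many vertices of $\mathcal G_M$ is extended by making all other vertices children of $\emptyset$. For $h\ge m$ put

$$N_0=\lceil34mL^2h\rceil,\qquad\Lambda=\log(1+N_0),\qquad\Gamma=10^5\Lambda L^2.$$

Note that $\Gamma=O(\log h\,\log^2m)$.

**Lemma 5.3.** *Let $1\le j\le n\le m$ and $j\le L+1$. Let $B$ be a complete set of $m-n$ vertices of $\mathcal G_M$. There is a random set $U$ of $j$ further vertices, with finitely many possible values, such that $B\cup U$ is complete and every tree $T$ of height at most $h$ satisfies*

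$$\Pr(U\text{ is a chain of }T)\le(\Gamma/n)^{j-1}+2m^2hN_0/M.$$

*Proof.* If $j=1$ or $n\le\Gamma$, any extension of $B$ will do. Otherwise put $c=\lfloor n/(6\Lambda)\rfloor$ and $N=cN_0$. Then $c\ge n/(12\Lambda)\ge8000L^2$.

(a) *The random set.* Use the lifetimes of definition 5.1. At each time $s=1,\dots,N$, let item $s$ be born unless $n$ items are alive. Assign to it the vertex $v_s=(C,i_s)$. Here $C$ consists of $B$ and the vertices of the previously born living items, and the $i_s$ are independent and uniform on $\{1,\dots,M\}$. The vertices of the living items, together with $B$, always form a complete set.

Call an item a *survivor* if it is alive at time $2N$, and let $\nu$ be the number of survivors. The run *succeeds* if no birth is refused and $\nu\ge c/6$.

To estimate the probability of success, suppose that all $N$ items are born. Just before any birth, the number alive is a sum of independent indicators with mean at most $\sum_{a=1}^Nc/(c+a)\le c\Lambda\le n/6$. By Chernoff's bound it reaches $n$ with probability at most $2^{-n}$. Moreover $N2^{-n}\le ne^{n/6}2^{-n}\le1/4$. The number of survivors has mean at least $Nc/(c+2N)\ge c/3$. It falls below $c/6$ with probability at most $e^{-c/24}\le1/4$. So the run succeeds with probability at least $1/2$.

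Condition on success, and let $U$ consist of the vertices of $j$ survivors chosen uniformly without replacement. The law of $U$ does not involve $T$.

(b) *The tree as a rule.* Fix $T$, and consider the unconditioned run. Among the items alive when $s$ is born, consider those whose vertices are ancestors of $v_s$ in $T$. Make the deepest of them the parent of $s$, or use $\emptyset$ if there is none. This defines a growth process, whose tree $F$ has height at most $h$.

Call the run *regular* if no $v_s$ is an ancestor in $T$ of the vertex of an earlier item alive at time $s$. At each birth at most $mh$ of the $M$ choices violate this. So the run is irregular with probability at most $Nmh/M\le m^2hN_0/M$.

In a regular run, let $u<s$ be alive at time $s$, with $v_u$ and $v_s$ comparable in $T$. We claim that $u$ is an ancestor of $s$ in $F$, and use induction on $s$. By regularity $v_u$ is above $v_s$, so $s$ has a parent $p\ne\emptyset$. If $p\ne u$, then $v_u$ is above $v_p$. Both items are alive at time $s$, so the older was alive at the birth of the younger. Regularity forces $u<p$, and the induction hypothesis applies to $u$ and $p$. This proves the claim.

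In a regular run, then, survivors whose vertices form a chain of $T$ form a chain of $F$.

(c) *Counting chains.* Let $a$ be the largest number of survivors on a root path of $F$, and put $A=34mcL^2$. Each survivor has mass at least $c+N$ at time $2N$, and $Ah\le N$. Therefore

$$a(c+N)\le N+S_A(2N).$$

Proposition 5.1 gives $\|a\|_L\le227L^2$.

A chain of $j$ survivors consists of its deepest member and $j-1$ surviving ancestors of that member. So the fraction of $j$-sets of survivors that are chains of $F$ is at most

$$\nu\binom{a-1}{j-1}\Big/\binom\nu j\le j(a/\nu)^{j-1}.$$

Recall that $j-1\le L$, and note that $2j\le4^{j-1}$. Given success, the chosen survivors form a chain of $F$ with probability at most

$$2j\,(6\cdot227L^2/c)^{j-1}\le(\Gamma/n)^{j-1}.$$

Adding the conditional probability of an irregular run completes the proof. □

**Theorem 5.1.** *There is an absolute constant $C_2$ such that, for $h\ge m\ge4$ and $2\le d\le m$,*

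$$\rho_d(m,h)\le\left(\frac{C_2\log h\,(\log m)^2}{m}\right)^{d-1}.$$

*Proof.* Write $d=j_1+\dots+j_r$, where every term is $\lfloor L\rfloor+1$ except that the last may be smaller. Put $n_i=m-j_1-\dots-j_{i-1}$. Draw $U_1,\dots,U_r$ in turn from lemma 5.3, taking $B=U_1\cup\dots\cup U_{i-1}$ and $j=j_i$ at step $i$.

Their union $K$ is a complete set of size $d$ with finitely many possible values. Let $w$ be its law, and let $G$ be the subgraph of $\mathcal G_M$ induced by the union of these values.

If $K$ is a chain of $T$, so is every $U_i$. Conditioning successively and letting $M\to\infty$ gives

$$\rho_d(m,h)\le\prod_{i=1}^r(\Gamma/n_i)^{j_i-1}\le(\Gamma/m)^{d-r}\prod_{i=1}^r(m/n_i)^{j_i}.$$

By (2), the last product is at most $e^d\le e^{2(d-1)}$. Also $r-1\le(d-1)/L$, so $(m/\Gamma)^{r-1}\le m^{r-1}\le e^{d-1}$. Hence $\rho_d(m,h)\le(e^3\Gamma/m)^{d-1}$. □

The two bounds can now be put together.

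**Theorem 5.2.** *The inequalities (1) hold for $m\ge4$, $2\le d\le m$ and $m^2\le h\le e^m$.*

*Proof.* The upper bound is theorem 5.1. For the lower bound, take $b=\lceil\log h/(2\log(4\log h))\rceil$ in theorem 4.1. Then $b\le\log h\le m$ and $m(4b)^{b-1}\le m\sqrt h\le h$. □

**Corollary 5.1.** *Let $m\to\infty$.*

*(a) If $m\le h\le e^m$ and $\log h=m^{\gamma+o(1)}$ with $0\le\gamma\le1$, then $\rho_d(m,h)^{1/(d-1)}=m^{\gamma-1+o(1)}$, uniformly in $2\le d\le m$.*

*(b) For fixed $0<\alpha<1$, the least height $h$ with $\rho_2(m,h)\ge\alpha$ satisfies $\log h=\Omega(m/\log^2m)$ and $\log h=O(m\log m)$.*

*Proof.* For (a), use theorem 5.2 when $h\ge m^2$. When $h<m^2$, use theorem 5.1 together with theorem 4.1 for $b=1$. The lower bound in (b) follows from theorem 5.1 and monotonicity in $h$. For the upper bound, apply lemma 4.1 with $b=m$ and $q=\lceil4m/(1-\alpha)\rceil$. Each edge is then a chain with probability at least $1-4m/q\ge\alpha$. □

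## 6 Discussion

This paper has measured the expressiveness of TCI models by the information they retain from DEC models. In the worst case, and up to polylogarithmic factors in $m$, a tree of height $h$ does no better than sorting the variables into groups of about $\log h$ colors and treating the groups one after another. The same law holds for every order of interaction.

The result has two limitations. First, the bounds in (1) differ by a factor of order $(\log m)^2\log\log h$ inside the parentheses, and we have not determined which side is closer to the truth. Second, the bad examples are very large, and they have to be. A chordal graph on $n$ vertices with cliques of size at most $m$ has a tree of height $O(m\log n)$ in which every clique is a chain (Bodlaender, Gilbert, Hafsteinsson, & Kloks, 1995). The retained fraction as a joint function of $m$, $h$ and $n$ remains open.

The same question can be asked of LCI models in which each variable has fewer than $h$ ancestors. Their ancestor sets need not be chains, so the argument of section 5 does not apply. An answer would show how much of the loss comes from transitivity and how much from morality.
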